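\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vx}{\mathsf{x}}
\newcommand{\vz}{\mathsf{z}}
\newcommand{\PC}{P_{\mathcal{C}}}
\newcommand{\PA}{P_{\mathcal{PA}}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A Proof of the Security of Key Distribution\\
in Non-Classical Probabilistic Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
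\maketitle

\begin{abstract}
We prove that a secret key can be distributed using any physical system whose
state space is not a simplex, against the most general attacks on the channel.
The systems must be prepared and measured separately, with no signalling among
them, but no rule for composing them is assumed. If every mathematically
possible measurement on one system is available, then the key is composably
secure with exponentially small error, a positive amount of noise is tolerated,
and any rate below one bit per system is achieved. Without this hypothesis,
finite-dimensional systems still give arbitrarily secure keys over a noiseless
channel, as conjectured by Barrett. For BB84 it suffices that each single qubit
obeys quantum theory: error rates below $10.69\%$ are then tolerated with
one-way post-processing, and below $14.64\%$ with two-way post-processing.
\end{abstract}

\section{Introduction}

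Quantum key distribution~\cite{BB84} lets two users, Alice and Bob, create a
key that is hidden from an eavesdropper, Eve, of unbounded computing power. The
usual explanation is a fact about one qubit: learning something about it
disturbs it. The security proofs use much more than this. Biham, Boyer, Boykin,
Mor and Roychowdhury~\cite{BBBMR} obtain their \emph{information versus
disturbance} theorem by purifying Eve's states in a Hilbert space that describes
all the qubits together, and the first of their assumptions is that quantum
theory is correct. The proofs of Mayers~\cite{Mayers} and of Shor and
Preskill~\cite{SP} rest on the same assumption. Two questions remain. Is the
disturbance of a single system really enough for a secure key? And does the
BB84 protocol survive if quantum theory is right for single qubits but wrong
for large composite systems, such as Eve's probe?

The first question has a precise form in the framework of generalized
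probabilistic theories, where a system is described by its convex set of states
and is called classical if this set is a simplex. Barrett showed that every
non-classical system has states that cannot be told apart without disturbance,
and he conjectured that secure key distribution is possible in every
non-classical theory~\cite[Conjecture~1]{Barrett}. He established this for the
theory of all non-signalling boxes, and left it open even for the theory that
has the same single systems and no entanglement. Aubrun, Lami, Palazuelos and
Pl\'avala~\cite{ALPP} constructed a version of BB84 for every non-classical
system and gave evidence that its rate is positive. They state that a full
security proof is beyond the scope of their work.

The difficulty lies in the \emph{joint attacks}. Eve may let all the systems
interact with one probe, and may keep the probe until she has heard the public
discussion, or even until the key is used. In an unknown theory we have no
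description of this probe, and the quantum theorems on privacy amplification do
not apply to it. This is not only a matter of technique: we show that an
eavesdropper who respects quantum theory on every single qubit can break BB84 at
the Shor--Preskill rate when the error rate is small.

Our proof has three steps. First, convex duality turns the qualitative fact
``no information without disturbance'' into a \emph{witness}. This is a weighted
list of events, rare on a noiseless channel, whose probabilities bound Eve's
knowledge of a symbol. Second, witnesses multiply, and so they bound her
knowledge of every parity of the symbols. Third, an exact identity bounds a
product of witnesses by the outcome of the test. The identity controls products
over a small fraction of the rounds only. We therefore hash the raw key in a
constant number of blocks, which costs no rate.

The closest earlier proofs are those against non-signalling eavesdroppers.
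Barrett, Hardy and Kent~\cite{BHK} obtained a secret bit from noiseless
correlations. Masanes~\cite{Masanes}, H\"anggi, Renner and Wolf~\cite{HRW}, and
Masanes et al.~\cite{MRCWB} treated positive rates and noise. These proofs
concern particular correlations that violate a Bell inequality, which the BB84
correlations do not. We take our security criterion from~\cite{Masanes}, and our
second step is the product argument of~\cite{Masanes,HRW}, stated for general
cones. From~\cite{BBBMR} we take the treatment of the key through parities, the
idea of bounding one part of the key when the other parts are given to Eve, and
the reliability argument. The geometric facts behind the first step are known
in the theory of ordered vector spaces~\cite{LS,Wils}; we prove the forms that
we need.

We make the following assumptions.
1)~The state space of a single transmitted system is known. Alice can prepare
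each of its states, and Bob can perform each measurement that is mathematically
possible on it. The last condition is the \emph{no-restriction hypothesis}, and
Theorem~\ref{thm:restricted} removes it.
2)~The systems are distinct. Alice prepares them independently and Bob measures
them separately. A preparation affects any experiment only through its state,
an outcome only through its effect, and the choice of a measurement on one
system does not change the statistics of the others.
3)~Alice and Bob have private random bits and an authenticated classical
channel.
4)~Eve has no access to their laboratories.
We assume nothing else about composite systems. In particular we do not assume
local tomography, purifications or reversible dynamics.

Under these assumptions every non-classical system gives any key rate below one
bit per system, with exponential security and with a positive noise tolerance
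that depends on the system and on the rate. In finite dimension we determine
the optimal rate over the noiseless channel, for protocols that use the systems
one at a time. It is zero for a simplex and at least one bit otherwise. For BB84
we prove security below the error rates $10.69\%$ (one-way) and $14.64\%$
(two-way). For comparison, under the full assumption of quantum theory, the
one-way bounds of~\cite{BBBMR} and~\cite{SP} are $7.56\%$ and $11.0\%$, and the
two-way threshold is $20\%$~\cite{Chau,SBE}. We do not claim that our two
thresholds are optimal.

Section~\ref{sec:notations} describes the protocol, the attacks and the security
criterion, and states the results. Section~\ref{sec:one} constructs witnesses
for one system. Section~\ref{sec:ivd} proves the information versus disturbance
bound for joint attacks, and Section~\ref{sec:complete} derives security from
it. Section~\ref{sec:bb84} treats BB84. Three proofs are given in the
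appendices.

\section{Notations, the Protocol, the Attacks, the Security Criterion, and the
Main Results}\label{sec:notations}

\subsection{Systems and events}

A \emph{system} is a compact convex set $K$ in a Hausdorff locally convex space.
Its points are the states. Let $A$ be the space of continuous affine functions
on $K$, with the supremum norm, let $A_+$ be the cone of non-negative ones, and
let $u$ be the constant~$1$. An \emph{effect} is an $e\in A$ with $0\le e\le u$,
and a \emph{measurement} is a finite list of effects with sum $u$.

Let $V=A^*$, ordered by the cone $V_+$ of positive functionals. We write
$e(\omega)$ for the pairing of $A$ and $V$. We use the standard facts that $K$
can be identified with $\{\omega\in V_+:u(\omega)=1\}$ and that the unit ball of
$V$ is the convex hull of $K\cup(-K)$~\cite[Chapter~II]{Alfsen}. The set $K$ is a
\emph{simplex} if $V$ is a lattice; in finite dimension this is the usual
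notion. The \emph{pure} states are the extreme points of $K$.

We write $[\omega,e]$ for $\omega\otimes e\in V\otimes A$. It stands for
``Alice sends $\omega$ and Bob obtains $e$''. Let $\cP_k$ be the convex cone in
$(V\otimes A)^{\otimes k}$ generated by the products
\begin{equation}\label{eq:product}
[\omega_1,e_1]\otimes\dots\otimes[\omega_k,e_k],
\qquad \omega_i\in V_+,\ e_i\in A_+ .
\end{equation}
We omit $k$ when it is clear. An event determined by the random choices of the
users and by Bob's outcomes is represented by an element of $\cP$: we sum the
products~\eqref{eq:product} over the choices and outcomes in the event, each
weighted by the probability of the choices. We say that $w$ \emph{dominates} $f$
if $w+f$ and $w-f$ both lie in $\cP$. In that case $w\in\cP$.

Logarithms are to base two, and $h$ is the binary entropy.

\subsection{The protocol}\label{sec:protocol}

The protocol has $N$ \emph{rounds} of $k$ systems each.

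\medskip\noindent
I. Creating the raw key:
\begin{enumerate}
\item In each round Alice privately chooses $k$ states and sends them. Bob
privately chooses a measurement for each system and performs it. The choices
come from finite lists, independently and with the same distribution in all
rounds.
\item Bob announces that he has measured all $kN$ systems. The users then
discuss each round separately, by a fixed rule. The public record of round $i$
is its \emph{label} $c_i$, taken from a finite set.
\item Some labels are \emph{key labels}, and the others are \emph{test labels}.
In a round with a key label, Alice computes a symbol $x_i\in\F^d$ and Bob
computes a value $y_i$, each from their own data of that round.
\end{enumerate}

The second part uses a real function $F$ on the labels that vanishes on key
labels, and a strictly positive conditional distribution $q(x|y)$. We put
$G(x,y)=-\log q(x|y)$. The other parameters are positive numbers
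$\mu_0,H_0,\eta$ and $\kappa_0\le1$, and positive integers $L,n,r,m$. We set
$M=(L+1)n$ and $N=\lceil M/\kappa_0\rceil$.

\medskip\noindent
II. Creating the final key from the raw key:
\begin{enumerate}
\item (First test.) The users abort unless there are at least $M$ key rounds
and $\sum_iF(c_i)\le\mu_0M$.
\item Alice chooses uniformly at random, and announces, disjoint ordered
$n$-tuples $J_0,\dots,J_L$ of key rounds. We call them \emph{blocks}.
\item (Second test.) The users publish $x_i$ and $y_i$ for $i\in J_0$. They
abort unless $\sum_{i\in J_0}G(x_i,y_i)\le nH_0$.
\item Alice announces independent uniformly random binary matrices $\PC$ and
$\PA$, of sizes $r\times dn$ and $m\times dn$. For $j=1,\dots,L$ she announces
the syndrome $\xi_j=\PC\,x_{J_j}$.
\item For each $j\ge1$, Bob looks for a string $\hat x$ with $\PC\hat x=\xi_j$
and $\sum_{i\in J_j}G(\hat x_i,y_i)\le n(H_0+\eta)$. If there is no such string,
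or more than one, he takes $\hat x=0$. He announces nothing. We do not require
this search to be efficient.
\item Alice's key is $a=(a_1,\dots,a_L)$, where $a_j=\PA\,x_{J_j}$. Bob computes
his key $a'$ in the same way from his decoded strings.
\end{enumerate}

\subsection{Eavesdropping}

Eve receives all the systems, lets them interact with her probe, and forwards
the same number of systems to Bob. Fix an outcome of some later measurement of
the probe. Consider the probability that this outcome occurs and that Bob
obtains $e_1,e_2,\dots$, given that Alice sent $\omega_1,\omega_2,\dots$. It is
affine in each $\omega_i$, because the rest of the experiment is a measurement
on the $i$th input. It is linear in each $e_i$, because the rest of the
experiment prepares a subnormalized state of the $i$th output. Its sum over
Eve's outcomes does not depend on which measurement she chose. We keep only
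these properties.

\begin{definition}\label{def:attack}
An \emph{attack} on $k$ systems is a linear functional $\Lambda$ on
$(V\otimes A)^{\otimes k}$ that is non-negative on $\cP_k$ and equals $1$ on
$[\omega_1,u]\otimes\dots\otimes[\omega_k,u]$ for all states $\omega_i$. A
\emph{probe event} is any linear functional $\Lambda'$ such that $\Lambda'$ and
$\Lambda-\Lambda'$ are non-negative on $\cP_k$.
\end{definition}

Eve may test any probe event, whether or not her theory can realize it. A
\emph{channel} $\cN$ is an attack on one system. When it acts independently on
several systems, we write $\cN$ for its tensor power as well. The
\emph{noiseless channel} is $\iota([\omega,e])=e(\omega)$.

\subsection{The meaning of security}

For a fixed attack $\Lambda$, define the seminorm
\[
\|f\|=\sup_{\Lambda'}\,\bigl|\Lambda'(f)-(\Lambda-\Lambda')(f)\bigr| ,
\]
where $\Lambda'$ runs over the probe events. For $f\in\cP$ we have
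$\|f\|=\Lambda(f)$.

Let $t$ run over the public transcripts in which the users do not abort. Let
$\Pi_{t,a,a'}\in\cP$ be the event that the transcript is $t$ and the keys are
$a$ and $a'$. An omitted index is summed over. For keys of $\bar m$ bits, the
\emph{error} of the protocol under the attack is
\begin{equation}\label{eq:error}
\varepsilon=\frac12\sum_{t,a,a'}
\bigl\|\Pi_{t,a,a'}-\delta_{aa'}\,2^{-\bar m}\,\Pi_t\bigr\| .
\end{equation}
This is the largest advantage in distinguishing the real keys from a fresh
uniform key, for an observer who sees the transcript and the keys and only then
chooses how to measure the probe. It is the composable criterion
of~\cite{Masanes}, with reliability included. For a quantum attack it is an
upper bound on the usual trace distance.

\begin{definition}
A rate $R$ is \emph{achievable} over a channel $\cN$ if there is a sequence of
protocols, using more and more systems, with the following properties.
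\begin{enumerate}
\item[(i)] The key has at least $R$ bits per transmitted system.
\item[(ii)] The error is exponentially small in the number of systems, uniformly
over all attacks.
\item[(iii)] There is a fixed $\eta_0>0$ such that the probability of aborting is
exponentially small on every channel $\cN'$ with
$|\cN'([\omega,e])-\cN([\omega,e])|\le\eta_0$ for all states $\omega$ and
effects $e$.
\end{enumerate}
\end{definition}

\subsection{The main results}

All the results except Theorem~\ref{thm:restricted} use the no-restriction
hypothesis, through Definition~\ref{def:attack}.

\begin{theorem}\label{thm:main}
If $K$ is not a simplex, then every rate $R<1$ is achievable over the noiseless
channel. In particular, each such rate tolerates a positive amount of noise.
\end{theorem}

A finite-dimensional system is a direct sum of irreducible summands
$K_1,\dots,K_s$, which we describe in Section~\ref{sec:nondist}. Let $C(K_j)$ be
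the supremum of $I(X;Y)$, where $X$ selects one of finitely many states of $K_j$
and $Y$ is the outcome of a measurement on that state. Put $C^*=\max_jC(K_j)$.

\begin{theorem}\label{thm:capacity}
Let $K$ be finite-dimensional. Every positive rate below $C^*$ is achievable
over the noiseless channel. Conversely, consider protocols in which Alice
prepares the systems separately, Bob measures them separately, and an arbitrary
public discussion follows. If the error under all attacks and the probability of
aborting on the noiseless channel tend to zero, then the asymptotic rate is at
most $C^*$. We have $C^*=0$ if $K$ is a simplex, and $C^*\ge1$ otherwise.
\end{theorem}

Suppose now that only some measurements are \emph{available}, and that their
effects span $A$. Bob's joint states then need not be positive on products of
unavailable effects. It remains true that each of his systems is in a state of
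$K$ when we condition on available outcomes for the others and on Eve's outcome.
We accordingly define a \emph{weak attack} as in Definition~\ref{def:attack}, but
we require $\Lambda$, $\Lambda'$ and $\Lambda-\Lambda'$ to be non-negative only
on the products~\eqref{eq:product} in which all effects, except at most one, are
available. This covers every attack in the framework of~\cite{Barrett}, where
systems are finite-dimensional.

\begin{theorem}\label{thm:restricted}
Let $K$ be finite-dimensional and not a simplex, and let the available effects
span $A$. For every $m$ and every $\varepsilon_0>0$ there is a protocol for an
$m$-bit key that uses only available measurements, has error at most
$\varepsilon_0$ under every weak attack, and aborts on the noiseless channel with
probability at most $\varepsilon_0$.
\end{theorem}

For the last two results, let $0<p<1/2$ and put
\[
\rho=1-2p,\qquad \beta=2\sqrt{p(1-p)},\qquad\text{so that}\quad
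\rho^2+\beta^2=1 .
\]

\begin{theorem}\label{thm:bb84}
Let $K$ be the state space of a qubit, and let $\cN$ have error rate $p$ in both
BB84 bases. Let the users send and measure BB84 states, each choosing the $x$
basis with probability $\gamma\in(0,1)$ and the $z$ basis otherwise.
\begin{enumerate}
\item[(a)] For every $k\ge1$, every positive rate below $(1-\gamma)^{2k}R_k(p)$
is achievable with one-way post-processing, where
\[
R_k(p)=\frac1k\Bigl[1-h\Bigl(\frac{1-\rho^k}{2}\Bigr)-\log(1+\beta^k)\Bigr].
\]
Some $R_k(p)$ is positive whenever
$p<\frac12\bigl(1-\sqrt{(\sqrt5-1)/2}\,\bigr)=0.1069\ldots$
\item[(b)] With two-way post-processing, a positive rate is achievable whenever
$p<\frac12(1-1/\sqrt2)=0.1464\ldots$
\item[(c)] The rates in (a) are also achievable, with four suitable states and
two binary measurements, when $K$ is any centrally symmetric convex body of
finite dimension at least two and $\cN$ shrinks $K$ towards its centre by the
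factor $\rho$.
\end{enumerate}
\end{theorem}

Here ``one-way'' means that Bob announces only his receipt of the systems, his
bases and his test data. The rate $R_1(p)$ is already positive for
$p\le7.57\%$. For $k=1$, privacy amplification removes $\log(1+\beta)$ bits per
raw bit, which is of order $\sqrt p$. In quantum theory $h(p)$ bits are enough.
The next theorem shows that, for this protocol, the square root cannot be
avoided.

\begin{theorem}\label{thm:attack}
Let $g=\lceil\pi/(2\arcsin\beta)\rceil$ and fix $0<\delta\le1$. Run the protocol
of Theorem~\ref{thm:bb84}(a) with $k=1$, $m\ge3$ and
$r+m\ge(1-1/g+\delta)n$. Suppose that its tests accept, with probability tending
to one, the channel that applies independent bit and phase flips with
probability $p$ each. Then there is an attack in the sense of
Definition~\ref{def:attack}, with exactly the statistics of that channel, under
which the error is at least $n^{-O(1/\delta)}$ for all large $n$.
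\end{theorem}

As $p\to0$ we have $1/g\sim(4/\pi)\sqrt p$, which is much larger than $h(p)$.
Table~\ref{tab} gives some values. Theorem~\ref{thm:attack} concerns what our
assumptions allow; we do not claim that the attack occurs in any particular
theory.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
Error rate $p$ & $0.1\%$ & $1\%$ & $2\%$ & $3\%$\\
\hline
Sufficient in quantum theory, $h(p)$ & 0.011 & 0.081 & 0.141 & 0.194\\
Necessary here, $1/g$ & 0.040 & 0.125 & 0.167 & 0.200\\
Sufficient here, $\log(1+\beta)$ & 0.088 & 0.262 & 0.356 & 0.423\\
\hline
\end{tabular}
\caption{The asymptotic fraction $1-(r+m)/n$ of the raw key that is removed by
random linear privacy amplification in BB84 with $k=1$, rounded to three
decimals.}
\label{tab}
\end{table}

\section{Eve's Attack on One System}\label{sec:one}

In this section we find pairs of states about which Eve learns nothing unless
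she disturbs them. We then express this fact as an inequality.

\subsection{Operations that cause no disturbance}\label{sec:nondist}

Let $\cZ$ be the set of linear maps $T:V\to V$ such that $T$ and $\id-T$ both
map $V_+$ into $V_+$. Such a map describes one outcome of an operation that
leaves every state unchanged on average. On the state $\omega$ this outcome has
probability $u(T\omega)$.

\begin{definition}
A vector $\sigma\in V$ is \emph{invisible} if $u(T\sigma)=0$ for all $T\in\cZ$.
\end{definition}

The invisible vectors form a subspace. They satisfy $u(\sigma)=0$, since
$\id\in\cZ$.

\begin{lemma}\label{lem:invisible}
If $K$ is not a simplex, there is a non-zero invisible vector.
\end{lemma}

The general proof is in Appendix~\ref{app:invisible}. In finite dimension there
is a more explicit description, essentially that of~\cite{LS}
and~\cite[Theorem~5]{Barrett}. Let $\omega$ be pure and $T\in\cZ$. The
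decomposition $\omega=T\omega+(\id-T)\omega$ forces $T\omega=u(T\omega)\,\omega$.
Group the pure states into classes according to the function
$T\mapsto u(T\omega)$. The spans $V_j$ of the classes lie in distinct joint
eigenspaces of $\cZ$, and together they span $V$. Hence
\[
V=V_1\oplus\dots\oplus V_s .
\]
The sets $K_j=K\cap V_j$ are the \emph{irreducible summands} of $K$. Every state
is a mixture of pure states, so the projections $P_j$ onto the $V_j$ preserve
$V_+$. Every $T\in\cZ$ is a scalar on $V_j$, so the difference of any two states
of $K_j$ is invisible. If each $K_j$ is a point, then $K$ is a simplex.
Conversely, for a simplex the coordinate projections belong to $\cZ$, and so each
$K_j$ is a point.

\subsection{Invisible vectors are dominated by rare events}

\begin{lemma}\label{lem:dual}
If $\sigma$ is invisible, then for every $\delta>0$ there is a $w\in\cP_1$ that
dominates $[\sigma,u]$ and satisfies $\iota(w)<\delta$.
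\end{lemma}

\begin{proof}
For $f\in V\otimes A$ put $\nu(f)=\inf\{\iota(w):w\text{ dominates }f\}$. The
cone $\cP_1$ spans $V\otimes A$, and $f_++f_-$ dominates $f_+-f_-$ for
$f_\pm\in\cP_1$. Thus $\nu$ is a finite seminorm. By the Hahn--Banach theorem
there is a linear functional $\Phi$ with $|\Phi|\le\nu$ and
$\Phi([\sigma,u])=\nu([\sigma,u])$.

For $\omega\in V_+$ and $e\in A_+$ the element $[\omega,e]$ dominates itself, so
$|\Phi([\omega,e])|\le e(\omega)$. Therefore the two functionals
$e\mapsto e(\omega)\pm\Phi([\omega,e])$ are positive on $A$, and they belong to
$V_+$. It follows that
\[
e(T\omega)=\tfrac12\bigl(e(\omega)+\Phi([\omega,e])\bigr)
\]
defines a map $T\in\cZ$. Since $\sigma$ is invisible,
$\nu([\sigma,u])=2u(T\sigma)-u(\sigma)=0$.
\end{proof}

\section{Information vs.\ Disturbance}\label{sec:ivd}

From now on $\Lambda$ is an arbitrary attack on all $kN$ systems. We bound Eve's
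knowledge of a parity of Alice's symbols, first by the probability of certain
events and then by the outcome of the first test.

\subsection{Witnesses and their products}

\begin{lemma}\label{lem:product}
If $w$ dominates $f$ and $w'$ dominates $f'$, then $w\otimes w'$ dominates
$f\otimes f'$. If $w$ dominates $f$ on all $kN$ systems, then
$\|f\|\le\Lambda(w)$.
\end{lemma}

\begin{proof}
The first claim follows from
\[
w\otimes w'\pm f\otimes f'
=\tfrac12(w+f)\otimes(w'\pm f')+\tfrac12(w-f)\otimes(w'\mp f').
\]
For the second, add the inequalities $|\Lambda'(f)|\le\Lambda'(w)$ and
$|(\Lambda-\Lambda')(f)|\le(\Lambda-\Lambda')(w)$.
\end{proof}

Consider one round. Let $\pi_c\in\cP_k$ be the event that its label is $c$. For
a key label, let $\pi_{c,x,y}$ be the event that, in addition, the users hold
$x$ and $y$. For $\chi\in\F^d$ put
\[
\pi_c^\chi=\sum_{x,y}(-1)^{\chi\cdot x}\,\pi_{c,x,y},
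\qquad\text{so that}\quad \pi_c^0=\pi_c .
\]

\begin{definition}\label{def:witness}
A \emph{witness} for the round consists of the function $F$ and of elements
$w_c\in\cP_k$, one for each key label, such that $w_c$ dominates $\pi_c^\chi$ for
every $\chi\ne0$, and
\begin{equation}\label{eq:witness}
\sum_{c\ \key}w_c=\sum_{c\ \mathrm{test}}F(c)\,\pi_c .
\end{equation}
\end{definition}

The first condition says that the $w_c$ bound Eve's knowledge. The second says
that their sum can be measured on the test rounds.

For a string of labels $\bc=(c_1,\dots,c_N)$, let $I(\bc)$ be its set of key
rounds. For $J\subseteq I(\bc)$, let $\pi_{\bc}[J]$ be the tensor product that
has the factor $w_{c_i}$ for $i\in J$ and the factor $\pi_{c_i}$ for $i\notin J$.
Define, for $0\le\ell\le n$,
\begin{equation}\label{eq:Delta}
\Delta_\ell=\sum_{\bc\text{ passing the first test}}
\binom{|I(\bc)|}{\ell}^{-1}
\sum_{J\subseteq I(\bc),\ |J|=\ell}\Lambda\bigl(\pi_{\bc}[J]\bigr).
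\end{equation}
By Lemma~\ref{lem:product}, this quantity bounds Eve's bias on a parity that
involves $\ell$ randomly chosen key rounds, jointly with passing the first test.

\subsection{Bounding the products by the test}

We now show that $\Delta_\ell$ decays exponentially in $\ell$ at essentially the
rate allowed by the test, however Eve correlates the rounds. Let
$B=\max_c|F(c)|$ and
\begin{equation}\label{eq:mu1}
\mu_1=\mu_0\Bigl(1+\frac1L\Bigr)
\exp\Bigl(\frac{2B^2}{\mu_0^2\kappa_0L}\Bigr).
\end{equation}
Note that $\mu_1\to\mu_0$ as $L\to\infty$.

\begin{proposition}\label{prop:ivd}
Suppose that the round has a witness and that $L\ge2B/\mu_0$. Then for every
attack and every $0\le\ell\le n$,
\[
\Delta_\ell\le 3\sqrt n\;\mu_1^{\,\ell}.
\]
\end{proposition}

\begin{proof}
The case $\ell=0$ is clear, since $\Delta_0$ is a probability. Let $\ell\ge1$ and
put $\lambda=\ell/(\mu_0M)$. Since $\ell/M<1/L$, we have $\lambda B\le1/2$.
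By~\eqref{eq:witness},
\[
\sum_{c\ \mathrm{test}}\bigl(1-\lambda F(c)\bigr)\pi_c
+\sum_{c\ \key}\bigl(\pi_c+\lambda w_c\bigr)=\sum_c\pi_c .
\]
The right-hand side is the certain event of one round, so $\Lambda$ equals $1$ on
its $N$th tensor power. Expanding the $N$th power of the left-hand side gives
the identity
\begin{equation}\label{eq:identity}
\sum_{\bc}\ \prod_{i=1}^N\bigl(1-\lambda F(c_i)\bigr)
\sum_{J\subseteq I(\bc)}\lambda^{|J|}\,\Lambda\bigl(\pi_{\bc}[J]\bigr)=1 .
\end{equation}
Every term in~\eqref{eq:identity} is non-negative. We keep only the terms in
which $\bc$ passes the first test and $|J|=\ell$. For such $\bc$, the inequality
$1-z\ge\exp(-z-z^2)$, valid for $|z|\le1/2$, gives
\[
\prod_i\bigl(1-\lambda F(c_i)\bigr)
\ge\exp\bigl(-\lambda\mu_0M-\lambda^2B^2N\bigr)
=\exp\bigl(-\ell-\lambda^2B^2N\bigr).
\]
Moreover $|I(\bc)|\ge M$, so $\binom{|I(\bc)|}{\ell}\ge(M-n)^\ell/\ell!$.
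Therefore
\[
\Delta_\ell
\le\frac{\ell!\,\exp(\ell+\lambda^2B^2N)}{\lambda^\ell(M-n)^\ell}
=\frac{\ell!\,\exp(\ell)}{\ell^\ell}
\Bigl(\frac{\mu_0M}{M-n}\Bigr)^{\ell}
\exp\Bigl(\frac{\ell^2B^2N}{\mu_0^2M^2}\Bigr).
\]
The first factor is at most $3\sqrt\ell$ by Stirling's bound. Finally
$M/(M-n)=1+1/L$, $\ell/M<1/L$ and $N/M\le2/\kappa_0$.
\end{proof}

\section{Completing the Security Proof}\label{sec:complete}

We have
$\sum_{t,a,a'}\|\Pi_{t,a,a'}-\delta_{aa'}\Pi_{t,a}\|
=2\Pr[\text{no abort},\ a\ne a']$, because each element in this sum lies in
$\cP$ or in $-\cP$. The triangle inequality in~\eqref{eq:error} thus gives
$\varepsilon\le\varepsilon_{\rm sec}+\varepsilon_{\rm rel}$, where
\[
\varepsilon_{\rm sec}=\frac12\sum_{t,a}
\bigl\|\Pi_{t,a}-2^{-Lm}\Pi_t\bigr\|,
\qquad
\varepsilon_{\rm rel}=\Pr[\text{no abort},\ a\ne a'] .
\]

\subsection{Secrecy of the final key}

For $v\in(\F^d)^n$, let $|v|$ be the number of non-zero symbols of $v$.

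\begin{lemma}\label{lem:secrecy}
If the round has a witness, then
\[
\varepsilon_{\rm sec}\le\frac L2\;2^{\,r+m-dn}\sum_{v\in(\F^d)^n}\Delta_{|v|}.
\]
\end{lemma}

\begin{proof}
We replace the keys of the blocks by uniform strings one at a time:
\[
\Pi_{t,a}-2^{-Lm}\Pi_t=\sum_{j=1}^L2^{-(L-j)m}
\bigl(\Pi_{t,a_1\dots a_j}-2^{-m}\Pi_{t,a_1\dots a_{j-1}}\bigr).
\]
Fix $j$. Let $D$ consist of the labels, the blocks, the two matrices, and the
pairs $(x_i,y_i)$ of all key rounds outside $J_j$. Then $D$ determines whether
both tests are passed, and $(D,\xi_j)$ determines $t$ and $a_1,\dots,a_{j-1}$.
The contribution of block $j$ to $2\varepsilon_{\rm sec}$ is therefore at most
\begin{equation}\label{eq:block}
\sum_{D\text{ passing}}\ \sum_{\xi_j,a_j}
\bigl\|\Pi_{D,\xi_j,a_j}-2^{-m}\Pi_{D,\xi_j}\bigr\| .
\end{equation}

For $\alpha\in\F^r$ and $\alpha'\in\F^m$ put
$v(\alpha,\alpha')=\alpha\PC+\alpha'\PA$. For every string $x$,
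\[
1_{\PC x=\xi_j}\bigl(1_{\PA x=a_j}-2^{-m}\bigr)
=2^{-r-m}\sum_{\alpha}\sum_{\alpha'\ne0}
(-1)^{\alpha\cdot\xi_j+\alpha'\cdot a_j}\,(-1)^{v(\alpha,\alpha')\cdot x}.
\]
Hence the inner sum in~\eqref{eq:block} is at most
$\sum_\alpha\sum_{\alpha'\ne0}\|\Pi_D^{v(\alpha,\alpha')}\|$, where $\Pi_D^v$ is
the event $D$ weighted by the sign $(-1)^{v\cdot x_{J_j}}$.

The element $\Pi_D^v$ is a tensor product over the rounds, multiplied by the
probability of Alice's choice of blocks and matrices. A round $i\in J_j$
contributes the factor $\pi_{c_i}^{\chi}$, where $\chi$ is the corresponding
symbol of $v$. Every other round contributes an element of $\cP_k$. By
Lemma~\ref{lem:product}, $\|\Pi_D^v\|$ is at most the value of $\Lambda$ on the
same product with $w_{c_i}$ in the $|v|$ rounds where $\chi\ne0$.

These values are non-negative, so we may drop the second test and sum over all
the pairs $(x_i,y_i)$ in $D$. We then sum over the blocks, for fixed matrices.
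The $|v|$ rounds in question form a uniformly random subset of $I(\bc)$, and so
the total is $\Delta_{|v|}$. Thus~\eqref{eq:block} is at most
\[
\Ex_{\PC,\PA}\sum_\alpha\sum_{\alpha'\ne0}\Delta_{|v(\alpha,\alpha')|}.
\]
For $\alpha'\ne0$ the vector $v(\alpha,\alpha')$ is uniformly distributed. This
proves the lemma.
\end{proof}

\subsection{Reliability}

\begin{lemma}\label{lem:reliability}
Let $G_{\max}=\max G$ and $r\ge n(H_0+2\eta)$. Then
\[
\varepsilon_{\rm rel}\le
L\Bigl(\exp\bigl(-n\eta^2/(2G_{\max}^2)\bigr)+2^{-\eta n}\Bigr).
\]
\end{lemma}

\begin{proof}
Fix $j\ge1$, and condition on the data of all rounds and on the set
$J_0\cup J_j$. The division of this set into $J_0$ and $J_j$ is uniformly random.
Suppose that the mean of $G$ is at most $H_0$ on $J_0$ and exceeds $H_0+\eta$ on
$J_j$. Then its mean on $J_j$ exceeds its mean on the union by more than
$\eta/2$. By Hoeffding's inequality for sampling without
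replacement~\cite{Hoeffding}, this has probability at most
$\exp(-n\eta^2/(2G_{\max}^2))$.

Outside this event, if the second test is passed, Alice's string satisfies the
inequality in step~II.5. At most $2^{n(H_0+\eta)}$ strings satisfy it, since each
has probability at least $2^{-n(H_0+\eta)}$ under $\prod_iq(\cdot|y_i)$. The
matrix $\PC$ is independent of the data, so each wrong string has the correct
syndrome with probability $2^{-r}$.
\end{proof}

\subsection{The rate of the protocol}

Given a round with a witness, and a channel $\cN$, define
\[
\kappa=\cN\Bigl(\sum_{c\ \key}\pi_c\Bigr),\qquad
\mu=\frac1\kappa\,\cN\Bigl(\sum_{c\ \key}w_c\Bigr),
\]
where we assume $\kappa>0$. Let $H$ be the conditional entropy of $x$ given $y$
in a key round, under $\cN$.

\begin{proposition}\label{prop:rate}
Every positive rate below
\begin{equation}\label{eq:rate}
\frac\kappa k\Bigl[\,d-H-\log\bigl(1+(2^d-1)\mu\bigr)\Bigr]
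\end{equation}
is achievable over $\cN$.
\end{proposition}

\begin{proof}
Choose $\mu_0>\mu$, and then $\kappa_0<\kappa$ with $\kappa\mu<\kappa_0\mu_0$.
Choose $H_0>H$, and then a strictly positive $q$ such that the mean of $G$ in a
key round is less than $H_0$. Choose $\eta>0$ and $L\ge2B/\mu_0$, and set
\[
r=\lceil n(H_0+2\eta)\rceil,\qquad
m=\bigl\lfloor n\bigl(d-\log(1+(2^d-1)\mu_1)-\eta\bigr)\bigr\rfloor-r .
\]
Lemma~\ref{lem:secrecy} and Proposition~\ref{prop:ivd} give, for every attack,
\[
\varepsilon_{\rm sec}\le\tfrac32L\sqrt n\;2^{\,r+m-dn}
\bigl(1+(2^d-1)\mu_1\bigr)^n\le\tfrac32L\sqrt n\;2^{-\eta n}.
\]
By Lemma~\ref{lem:reliability}, $\varepsilon_{\rm rel}$ is exponentially small as
well.

On the channel $\cN$ the rounds are independent. The probability of a key round
is $\kappa>\kappa_0$. By~\eqref{eq:witness}, the mean of $F$ is
$\kappa\mu<\kappa_0\mu_0$. The mean of $G$ in a key round is less than $H_0$.
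These three strict inequalities involve finitely many probabilities, so they
hold with a uniform margin for all channels close enough to $\cN$. By Hoeffding's
inequality both tests are then passed, except with exponentially small
probability.

As $n\to\infty$, the rate $Lm/(kN)$ tends to
\[
\frac{L}{L+1}\cdot\frac{\kappa_0}{k}
\Bigl[\,d-H_0-3\eta-\log\bigl(1+(2^d-1)\mu_1\bigr)\Bigr].
\]
This is as close to~\eqref{eq:rate} as we wish, if $\mu_0,\kappa_0,H_0,\eta$ are
close to $\mu,\kappa,H,0$ and $L$ is then taken large.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:capacity}}

\begin{proposition}\label{prop:ensemble}
Let $\omega_x$, $x\in\F^d$, be states whose differences are all invisible. Let
$X$ be uniform on $\F^d$, and let $Y$ be the outcome of a fixed measurement on
$\omega_X$. Then every positive rate below $I(X;Y)$ is achievable over the
noiseless channel.
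\end{proposition}

\begin{proof}
For $\chi\ne0$ the vector $\sigma_\chi=2^{-d}\sum_x(-1)^{\chi\cdot x}\omega_x$ is
invisible. Let $\delta>0$. Applying Lemma~\ref{lem:dual} to each $\sigma_\chi$
and adding the results, we obtain a $w\in\cP_1$ that dominates every
$[\sigma_\chi,u]$ and satisfies $\iota(w)<\delta$. It is a finite linear
combination of elements $[\omega,e]$, with $\omega$ a state and $e$ an effect.

We use rounds of one system. Each user independently enters \emph{test mode}
with a small probability $\gamma>0$, and \emph{key mode} otherwise. In key mode
Alice sends $\omega_x$ for a uniform $x$, and Bob performs the given measurement.
In test mode Alice sends a random one of the states that occur in $w$, and Bob
measures $(e,u-e)$ for a random one of the effects that occur in $w$. If both
users were in key mode, the label is ``key''. Otherwise they publish their
choices and the outcome, and these form the label.

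Here $\kappa=(1-\gamma)^2$ and $\pi_{\key}^\chi=\kappa[\sigma_\chi,u]$. We take
$w_{\key}=\kappa w$. Each $[\omega,e]$ that occurs in $w$ is a positive multiple
of $\pi_c$ for some test label $c$, so~\eqref{eq:witness} holds for a suitable
$F$. We have $\mu<\delta$ and $d-H=I(X;Y)$. The claim follows from
Proposition~\ref{prop:rate}, by taking $\delta$ and $\gamma$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:invisible} there is an invisible vector $\sigma$ of norm one.
It lies in the convex hull of $K\cup(-K)$ and satisfies $u(\sigma)=0$. Hence
$\sigma=(\omega_0-\omega_1)/2$ for two states $\omega_0,\omega_1$. For every
$\delta\in(0,1)$ there is an $f\in A$ with $|f|\le1$ and $f(\sigma)\ge1-\delta$.
The measurement $\bigl((u+f)/2,(u-f)/2\bigr)$ distinguishes $\omega_0$ from
$\omega_1$ with average error at most $\delta/2$. So
$I(X;Y)\ge1-h(\delta/2)$, and Proposition~\ref{prop:ensemble} applies.
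\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
Differences of states in one summand are invisible. Any finite ensemble can be
approximated by a uniform one indexed by $\F^d$, with repeated states. So
Proposition~\ref{prop:ensemble} gives every positive rate below $C^*$.

For the converse, suppose that $N'$ systems are sent, and let Eve apply the
operation $\{P_j\}$ to each of them and record the results
$E=(E_1,\dots,E_{N'})$. This is allowed by Definition~\ref{def:attack}, and the
users see the noiseless channel. Let $U_A$ and $U_B$ be their private randomness,
and let $Y=(Y_1,\dots,Y_{N'})$ be Bob's outcomes in the order he obtains them.
Since $U_B$ is independent of $(U_A,E)$,
\[
I(U_A;U_B,Y\mid E)=\sum_iI(U_A;Y_i\mid E,U_B,Y_1,\dots,Y_{i-1})\le N'C^*.
\]
Indeed, under the conditioning, $Y_i$ is the outcome of a fixed measurement on a
state that lies in a fixed summand and is determined by $U_A$. Public discussion
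does not increase the mutual information of the users given $E$ and the
transcript~\cite{Maurer,AC}. For keys of $\bar m$ bits with vanishing error and
vanishing probability of aborting, the final value of this information is at
least $(1-o(1))\bar m-O(1)$, by continuity of entropy. Hence the rate is at most
$C^*$.

If $K$ is a simplex, each summand is a point and $C^*=0$. Otherwise some $K_j$ is
not a point, and there is an affine function from $K_j$ onto $[0,1]$. Its linear
extension, composed with $P_j$, is an effect that distinguishes two states of
$K_j$ perfectly. So $C^*\ge1$.
\end{proof}

Theorem~\ref{thm:restricted} is proved in Appendix~\ref{app:restricted}.

\section{Application to the BB84 Protocol}\label{sec:bb84}

We now prove Theorem~\ref{thm:bb84} with an explicit witness. The choice of bases
with unequal probabilities is that of~\cite{LCA}.

\subsection{A witness for one qubit}

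Let $o$ be the maximally mixed state, and write the BB84 states as $o\pm\vz$ and
$o\pm\vx$. Bob's effects are $(u\pm Z)/2$ and $(u\pm X)/2$, where $Z,X\in A$ are
the Pauli observables. We regard bit values as signs. Put
\[
\one=[o,u],\quad Z_A=[\vz,u],\quad Z_B=[o,Z],\quad Z_{AB}=[\vz,Z],\quad
X_{AB}=[\vx,X].
\]
Given that both users choose the $z$ basis, the event that Alice has the sign $s$
and Bob has the sign $s'$ is
\begin{equation}\label{eq:zevent}
\tfrac14\bigl(\one+sZ_A+s'Z_B+ss'Z_{AB}\bigr).
\end{equation}
Given that both choose the $x$ basis, the events ``no error'' and ``error'' are
$(\one\pm X_{AB})/2$. On our channel, $\cN(Z_{AB})=\cN(X_{AB})=\rho$.

\begin{lemma}\label{lem:qubit}
The element $w=(\one-\rho X_{AB})/\beta$ dominates $Z_A$ and $Z_B$, and
$\cN(w)=\beta$.
\end{lemma}

\begin{proof}
We have
\begin{align}
\beta(w\pm Z_A)&=\sum_{s=\pm1}
\bigl[\,o-s\rho\,\vx\pm\beta\,\vz,\ \tfrac12(u+sX)\bigr],\label{eq:wA}\\
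\beta(w\pm Z_B)&=\sum_{s=\pm1}
\bigl[\,\tfrac12(o+s\vx),\ u-s\rho X\pm\beta Z\bigr].\notag
\end{align}
Since $\rho^2+\beta^2=1$, the vectors $o\pm\rho\vx\pm\beta\vz$ are states and the
functions $u\pm\rho X\pm\beta Z$ are non-negative. Finally
$\cN(w)=(1-\rho^2)/\beta=\beta$.
\end{proof}

This lemma is the only place where the security proof uses the geometry of the
qubit.

\subsection{One-way post-processing}

A round consists of $k$ qubits. The users announce their bases. If all $2k$
choices were $z$, the label is ``key'', and $x$ and $y$ are the parities of
Alice's and of Bob's $k$ bits. Otherwise they publish all the data of the round.

Thus $d=1$, $\kappa=(1-\gamma)^{2k}$ and $\pi_{\key}^1=\kappa Z_A^{\otimes k}$.
By Lemmas~\ref{lem:product} and~\ref{lem:qubit} we may take
$w_{\key}=\kappa w^{\otimes k}$. This is a linear combination of events in rounds
where all choices were $x$, so~\eqref{eq:witness} holds for a suitable $F$. We get
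$\mu=\beta^k$. The two parities differ with probability $(1-\rho^k)/2$, so
$H\le h((1-\rho^k)/2)$. Proposition~\ref{prop:rate} now gives the rates in
part~(a).

The inequalities $1-h((1-z)/2)\ge z^2/(2\ln2)$ and $\log(1+z)\le z/\ln2$ give
\[
R_k(p)\ge\frac{\rho^{2k}/2-\beta^k}{k\ln2}.
\]
This is positive for large $k$ if $\beta<\rho^2$. Since $\rho^2=1-\beta^2$, the
condition is equivalent to $\rho^2>(\sqrt5-1)/2$. This completes part~(a).

For part~(c), regard $K$ as the unit ball of a normed space, with centre $o$.
Nordlander's theorem~\cite{Nordlander} says that no normed space of dimension at
least two has a larger modulus of convexity than Euclidean space. In finite
dimension this means that there are vectors $\mathsf s_+,\mathsf s_-$ of norm at
most one with
\[
\|\mathsf s_+-\mathsf s_-\|\ge2\beta,\qquad
\|\mathsf s_++\mathsf s_-\|\ge2\sqrt{1-\beta^2}=2\rho .
\]
Let $\vz$ and $\vx$ be the unit vectors along their difference and their sum. The
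ball contains $\pm\mathsf s_\pm$, so by convexity it contains
$\pm\rho\vx\pm\beta\vz$. Let $Z$ and $X$ be linear functionals of norm one with
$Z(\vz)=X(\vx)=1$, regarded as affine functions that vanish at $o$. The users
employ the states $o\pm\vz$, $o\pm\vx$ and the effects $(u\pm Z)/2$,
$(u\pm X)/2$. Then~\eqref{eq:wA} shows that $w$ dominates $Z_A$, and
$\cN(Z_{AB})=\cN(X_{AB})=\rho$. The proof of part~(a) used nothing else.

\subsection{Two-way post-processing}

We follow the parity step by advantage distillation with a repetition
code~\cite{Maurer,GL}. A round consists of $g$ groups of $k$ qubits. The users
announce their bases, and they publish all the data of the round unless every
choice was $z$. The latter case has probability $\kappa'=(1-\gamma)^{2gk}$. In
that case let $s_j$ and $s_j'$ be the products of Alice's and of Bob's signs in
group $j$. Alice announces $(s_1s_j)_j$ and Bob announces $(s_1's_j')_j$. If the
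two strings are equal, their common value $c=(c_j)_j$ is a key label, and the
users keep the bits given by $s_1$ and $s_1'$. There are $2^{g-1}$ key labels.

By~\eqref{eq:zevent}, the event that a group has the products $s$ and $s'=\tau s$
is $\frac12(E_\tau+sD_\tau)$, where
\[
E_\tau=\tfrac12\bigl(\one^{\otimes k}+\tau Z_{AB}^{\otimes k}\bigr),\qquad
D_\tau=\tfrac12\bigl(Z_A^{\otimes k}+\tau Z_B^{\otimes k}\bigr).
\]
Here $E_\tau\in\cP_k$ is the event $ss'=\tau$. By Lemmas~\ref{lem:product}
and~\ref{lem:qubit}, $W=w^{\otimes k}$ dominates $D_\tau$.

For $S\subseteq\{1,\dots,g\}$, write $D_\tau^{S}E_\tau^{\bar S}$ for the tensor
product with $D_\tau$ in the groups of $S$ and $E_\tau$ in the other groups. In a
key round all groups have the same $\tau$, and $s_j=s_1c_j$. Hence
\[
\pi_c^1=\kappa'\sum_{s_1,\tau}s_1\bigotimes_{j=1}^g
\tfrac12\bigl(E_\tau+s_1c_jD_\tau\bigr)
=\kappa'\,2^{1-g}\sum_\tau\sum_{|S|\text{ odd}}
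\Bigl(\prod_{j\in S}c_j\Bigr)D_\tau^SE_\tau^{\bar S}.
\]
This is dominated by
\[
w_c=\kappa'\,2^{1-g}\sum_\tau\sum_{|S|\text{ odd}}W^SE_\tau^{\bar S}.
\]
Each term is a linear combination of events in rounds where both users chose $x$
on the groups of $S$ and $z$ elsewhere. Since $S$ is not empty, these rounds are
published in full, and so~\eqref{eq:witness} holds for a suitable $F$.

Put $b_\tau=\cN(E_\tau)=(1+\tau\rho^k)/2$. Then $\kappa=\kappa'(b_+^g+b_-^g)$ and
\[
\mu\le\frac{\sum_\tau\bigl((b_\tau+\beta^k)^g-b_\tau^g\bigr)}{\sum_\tau b_\tau^g}
\le\bigl(1+\beta^k/b_-\bigr)^g-1 .
\]
In a key round the two bits differ with probability at most
$(b_-/b_+)^g\le\exp(-2g\rho^k)$.

If $p<\frac12(1-1/\sqrt2)$, then $\beta<\rho$. Take
$g=\lceil(\rho\beta)^{-k/2}\rceil$ and let $k$ grow. Then $g\beta^k\to0$,
$g\rho^k\to\infty$ and $b_-\to1/2$. So $\mu$ and $H$ both tend to zero, and the
rate~\eqref{eq:rate} is positive for a large fixed $k$. This proves part~(b).

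Theorem~\ref{thm:attack} is proved in Appendix~\ref{app:attack}.

\section{Summary}

We proved that the non-classicality of a single system is enough for secure key
distribution against joint attacks, as long as the systems are prepared and
measured separately and do not signal to each other. Under the no-restriction
hypothesis the key has a positive rate, exponential security and a positive
noise tolerance. The proof uses a separation argument on one system, the product
rule for witnesses, and the identity~\eqref{eq:identity}. For BB84 the only
property of the qubit that it needs is Lemma~\ref{lem:qubit}.

Two questions are left open. We do not know the exact thresholds of BB84 against
the attacks of Definition~\ref{def:attack}. Nor do we know which theories with
restricted measurements allow a positive rate in the presence of noise, since
Theorem~\ref{thm:restricted} gives neither a rate nor a fixed noise tolerance.

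\appendix

\section{A Proof of Lemma~\ref{lem:invisible}}\label{app:invisible}

We assume that $0$ is the only invisible vector, and we show that $V$ is a
lattice. The set $\cZ$ is the unit interval of the ideal centre of $V$, studied
in~\cite{Wils}.

\paragraph{Idempotents.}
Give $\cZ$ the topology of pointwise weak$^*$ convergence. Each order interval
$[0,\omega]$ is weak$^*$ compact, so $\cZ$ is compact and convex by Tychonoff's
theorem. It is closed under products and under $T\mapsto\id-T$. Every $T\in\cZ$
is therefore the midpoint of the two elements $T^2$ and $\id-(\id-T)^2$ of
$\cZ$. So the extreme points of $\cZ$ are idempotent.

Let $\cB$ be the set of idempotents in $\cZ$. For $P\in\cB$ and $T\in\cZ$ we have
\[
0\le PT(\id-P)\le P(\id-P)=0,
\]
and likewise $(\id-P)TP=0$. Hence $PT=PTP=TP$. In particular $\cB$ is a Boolean
algebra of commuting projections. For each $\sigma$, the continuous affine
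function $T\mapsto u(T\sigma)$ attains its maximum and its minimum at extreme
points. Our assumption thus gives
\begin{equation}\label{eq:separate}
u(P\sigma)=0\ \text{ for all }P\in\cB\quad\Longrightarrow\quad\sigma=0 .
\end{equation}

\paragraph{A criterion for positivity.}
Suppose that $u(P\sigma)\ge0$ for all $P\in\cB$. We claim that $\sigma\ge0$.
Choose $\tau\ge0$ with $\tau\ge\sigma$. For a finite partition $\id=\sum_jP_j$ in
$\cB$, put
\[
S=\sum_j\frac{u(P_j\sigma)}{u(P_j\tau)}\,P_j ,\qquad\text{with }0/0=0 .
\]
The coefficients lie in $[0,1]$, so $S\in\cZ$. Moreover $u(SP\tau)=u(P\sigma)$
whenever $P$ is a sum of some of the $P_j$. Thus the closed sets
\[
\{S\in\cZ:u(SP\tau)=u(P\sigma)\},\qquad P\in\cB,
\]
have the finite intersection property, and they have a common point $S$. Since
$S$ commutes with every $P\in\cB$, \eqref{eq:separate} gives
$\sigma=S\tau\ge0$.

\paragraph{The lattice property.}
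Let $\sigma\in V$ be arbitrary, and let $P\in\cB$ maximize $u(P\sigma)$. For
$Q\in\cB$, comparison with the idempotents $P-QP$ and $P+Q(\id-P)$ gives
\[
u(QP\sigma)\ge0,\qquad u\bigl(Q(P\sigma-\sigma)\bigr)\ge0 .
\]
By the criterion, $P\sigma\ge0$ and $P\sigma\ge\sigma$. If $\tau\ge0$ and
$\tau\ge\sigma$, then $\tau\ge P\tau\ge P\sigma$. So $P\sigma$ is the least upper
bound of $\sigma$ and $0$, and $V$ is a lattice. \qed

\section{Security with Restricted Measurements}\label{app:restricted}

We prove Theorem~\ref{thm:restricted}. Under a weak attack the witness can be
used in only one round at a time. We compensate by making it very small.

\paragraph{The protocol.}
By Lemma~\ref{lem:invisible} there are distinct states $\omega_0,\omega_1$ whose
difference is invisible. Some available measurement gives them different
statistics, so that $H<1$. We use the round of Proposition~\ref{prop:ensemble}
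with $d=1$ and $\gamma=1/2$. In test mode Bob now chooses among finitely many
available measurements whose effects span $A$. Equation~\eqref{eq:witness} still
holds, with an $F$ that may take both signs. We take $L=1$, but we let $M\ge2n$
be a free parameter, with $N=\lceil M/\kappa_0\rceil$ as before.

Choose $q,H_0,\eta$ and $r$ as in Proposition~\ref{prop:rate}, with
$H_0+2\eta<1$. Fix $n$ so large that three quantities are each at most
$\varepsilon_0/3$: the bound of Lemma~\ref{lem:reliability}, the probability of
failing the second test on the noiseless channel, and $2^{r+m-n}$. Put
$\mu_0=2^{-r-m}\varepsilon_0/3$. Use Lemma~\ref{lem:dual} to choose the witness
with $\mu<\mu_0$, and choose $\kappa_0<\kappa$ with $\kappa\mu<\kappa_0\mu_0$.
For large $M$ the first test fails on the noiseless channel with probability at
most $\varepsilon_0/3$.

\paragraph{Secrecy.}
We repeat the proof of Lemma~\ref{lem:secrecy} with one change. For $v\ne0$, we
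dominate $\pi_{\key}^1$ by $w_{\key}$ only in the first round of the support of
$v$. In the other rounds of the support we dominate it by $\pi_{\key}$, noting
that $\pi_{\key}\pm\pi_{\key}^1$ involves only available effects. The proof of
Lemma~\ref{lem:product} then produces only products with at most one unavailable
effect, so it applies to weak attacks. We obtain
\[
\varepsilon_{\rm sec}\le\tfrac12\,2^{r+m}\bigl(2^{-n}+\Delta_1\bigr).
\]

\paragraph{A bound on $\Delta_1$.}
Let $S=\sum_iF(c_i)$. Let $\phi$ be the function that equals $1$ up to $\mu_0M$,
equals $0$ from $\mu_0M+B\sqrt N$ on, and is linear in between. The terms of
$\Delta_1$ in~\eqref{eq:Delta} are non-negative, so
\[
\Delta_1\le\frac1M\sum_i\ \sum_{\bc:\,c_i=\key}
\phi\Bigl(\sum_{j\ne i}F(c_j)\Bigr)\,\Lambda\bigl(\pi_{\bc}[\{i\}]\bigr).
\]
Substitute $w_{\key}=\sum_cF(c)\pi_c$ in round $i$. The right-hand side becomes
an expectation over the labels of the actual protocol:
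\[
\Delta_1\le\frac1M\,\Ex\sum_iF(c_i)\,\phi\bigl(S-F(c_i)\bigr)
\le\frac1M\Bigl(\Ex\bigl[S\phi(S)\bigr]+B\sqrt N\Bigr)
\le\mu_0+\frac{2B\sqrt N}{M}.
\]
Here we used that $\phi$ has Lipschitz constant $1/(B\sqrt N)$, and that
$S\phi(S)\le\mu_0M+B\sqrt N$. For large $M$ we have $\Delta_1\le2\mu_0$. Then
$\varepsilon_{\rm sec}\le\varepsilon_0/2$, and the total error is less than
$\varepsilon_0$. \qed

\section{An Attack on the Shor--Preskill Rate}\label{app:attack}

We prove Theorem~\ref{thm:attack}. Eve uses an ordinary quantum interaction,
followed by a measurement that is positive only on product states of her probes.
Arai, Yoshida and Hayashi~\cite{AYH} showed that such measurements can
distinguish non-orthogonal product states perfectly.

\paragraph{The interaction.}
Let $\theta=\pi/(2g)$, so that $\theta\le\arcsin\beta$ and $\cos\theta\ge\rho$.
Eve applies $|x\rangle\mapsto|x\rangle|\psi_x\rangle$ to each qubit, in the $z$
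basis. Here $\psi_0$ and $\psi_1$ are pure states of a probe qubit, with overlap
$\cos\theta$. We describe a probe state by the projection $\zeta\in\mathbb C$ of
its Bloch vector on a plane, chosen so that $\psi_0$ and $\psi_1$ have
$\zeta=\exp(\mathrm i\theta)$ and $\zeta=\exp(-\mathrm i\theta)$. The interaction
causes phase errors at the rate $(1-\cos\theta)/2\le p$. Eve adds independent
phase and bit flips to bring both error rates to exactly $p$.

For a product of input states and a product of Bob's effects, the probes are left
in a product of positive operators. Hence every function of the probes that is
real-affine in each $\zeta_i$, and takes values in $[0,1]$ when all
$|\zeta_i|\le1$, defines a probe event.

\paragraph{A test for one string.}
Take $b=\lfloor n/g\rfloor$ disjoint groups $\Gamma$ of $g$ positions in the
block $J_1$. Write $\zeta^{[0]}=\zeta$ and $\zeta^{[1]}=\bar\zeta$. For
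$x\in\F^n$ define
\[
W_x(\zeta)=\prod_{\Gamma}\frac12
\Bigl(1+\operatorname{Im}\prod_{i\in\Gamma}\zeta_i^{[x_i]}\Bigr)\in[0,1].
\]
This function is real-affine in each $\zeta_i$. It equals $1$ when Alice's string
is $x$, because $g\theta=\pi/2$. The average of $\zeta_i^{[x_i]}$ over $x_i$ is
real, so
\begin{equation}\label{eq:sumW}
\sum_xW_x(\zeta)=2^{n-b}\qquad\text{for every }\zeta .
\end{equation}

\paragraph{A test for a coset.}
Let $P$ be the $(r+m)\times n$ matrix with the rows of $\PC$ and $\PA$. Put
\[
\Sigma_P(\zeta)=\sum_{x:\,Px=0}W_x(\zeta),\qquad
\nu=\lfloor(\delta n-1)/2\rfloor ,
\]
so that $r+m\ge n-b+2\nu$. We bound the $\nu$th moment of $\Sigma_P(\zeta)$.

A $\nu$-tuple of strings of rank $j$ lies in the kernel of $P$ with probability
$2^{-j(r+m)}$. To sum over such tuples, choose $j$ entries that form a basis and
apply~\eqref{eq:sumW} to them. There are at most $2^{j\nu}$ choices for the other
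entries, and for these we use $W_x\le1$. Therefore
\[
\Ex_P\,\Sigma_P(\zeta)^\nu
\le\sum_{j=0}^\nu\binom\nu j\,2^{\,j(\nu+n-b-r-m)}
\le(1+2^{-\nu})^\nu\le2 .
\]

The maximum of $\Sigma_P$ is attained on the torus $|\zeta_i|=1$. There
$\Sigma_P^\nu$ is a non-negative trigonometric polynomial of degree at most $\nu$
in each variable. Each of its Fourier coefficients is bounded by its mean, so its
maximum is at most $(2\nu+1)^n$ times its mean. By Markov's inequality, with
probability at least $1/2$ over $P$,
\begin{equation}\label{eq:good}
\max_\zeta\Sigma_P(\zeta)\le Q,\qquad\text{where}\quad
Q=\bigl(4(2\nu+1)^n\bigr)^{1/\nu}=n^{O(1/\delta)} .
\end{equation}
A translation of $x$ only conjugates some of the $\zeta_i$. So the same bound
holds for the sum of $W_x$ over any coset of the kernel.

\paragraph{Distinguishing the key.}
The observer is given the transcript and a candidate $a_1$ for the first part of
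the key. If the users did not abort and~\eqref{eq:good} holds, she tests the
probe event
\[
\frac1Q\sum_{x:\,Px=(\xi_1,a_1)}W_x .
\]
Otherwise she rejects. With the real key, Alice's own string contributes $1$ to
the sum, and the observer accepts with probability at least $(1/2-o(1))/Q$.

With a fresh uniform key, we average over $a_1$ and $\PC$. Alice's string is
included in the sum with probability $2^{-m}$, and each other string with
probability $2^{-m-r}$. By~\eqref{eq:sumW} the observer accepts with probability
at most
\[
\bigl(2^{-m}+2^{\,n-b-r-m}\bigr)/Q\le(1/8+o(1))/Q .
\]
Hence the error is at least $1/(4Q)$ for large $n$. \qed

\end{document}
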